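# A RANDOMIZED FINITE ALGORITHM FOR STRICTLY CONVEX BOUND CONSTRAINED QUADRATIC PROGRAMMING IN $\tilde O(m^3+m^2\sqrt\kappa)$ EXPECTED OPERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuation algorithm of Madsen, Nielsen, and Pınar solves a strictly convex quadratic program with unit bounds in finitely many steps, but the number of steps is unbounded even for a fixed Hessian. We give a randomized continuation algorithm that always returns the exact solution. In a unit-cost real-number model it uses $\tilde O(m^3+m^2\sqrt\kappa)$ expected operations, where $m$ is the dimension, $\kappa$ is the condition number of the Hessian, and $\tilde O$ hides a fixed power of $\log(2m\kappa)$. The bound holds for every linear term and needs no nondegeneracy assumption. More generally, for every $r<m/2$ the expected cost is $\tilde O((r+1)m^3+m^2\sqrt{\kappa_r})$, where $\kappa_r$ is the condition number left after discarding the $r$ largest and the $r$ smallest eigenvalues.

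**Key words.** bound constrained quadratic programming, finite termination, absolute value equation, $\ell_1$ continuation, variance reduction

**AMS subject classifications.** 90C20, 90C33, 65K05, 68W20

## 1. Introduction.

The subject of this paper is the exact solution of

[BCQP]
$$\min_y\ H(y)=-d^Ty+\tfrac12y^TQy\quad\text{subject to}\quad-\mathbf 1\le y\le\mathbf 1 .$$

Here $d\in\mathbb R^m$ is arbitrary, and $Q$ is symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_m>0$. For integers $0\le r<m/2$ put
$$\kappa_r=\lambda_{r+1}/\lambda_{m-r},\qquad\kappa=\kappa_0,\qquad L=\log_2(2m\kappa).$$
The symbol $\tilde O$ hides a fixed power of $L$. An *operation* is an exact arithmetic operation, a comparison, a square root, an exponential, or a draw of a uniform random number in $[0,1]$.

Madsen, Nielsen, and Pınar [13] smooth the dual of [BCQP] with a Huber function, which amounts to replacing $Q$ by $Q+\gamma I$. Their main result [13, Theorem 3.2] is that finitely many Newton steps and reductions of $\gamma$ give the exact solution. For their method this number has no bound in terms of $Q$. Take $m=1$, $Q=1$, and $d=1+\epsilon$. As long as $\gamma>\epsilon$, their extrapolation returns the infeasible point $1+\epsilon$, so on the order of $\log(1/\epsilon)$ reductions are made. Their experiments also show this sensitivity to near-degeneracy.

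We replace finiteness by an explicit bound. Let $T$ be the cost, up to logarithmic factors, of one *approximate* solution of a problem of this form. One may take $T=m^3$ (section 2). Theorem 3.2 states that a randomized algorithm always finds the *exact* solution, in
$$\tilde O\Big(m^3+\min_{0\le r<m/2}\big\{m^2\sqrt{\kappa_r}+rT\big\}\Big)\tag{1.1}$$
expected operations. With $r=0$ this is, up to logarithms, the cost of one Cholesky factorization plus one run of the accelerated gradient method. In particular, $\tilde O(m^3)$ operations suffice whenever $\kappa\le m^2$.

The algorithm works in at most $m$ stages:

```
discard one bound of each variable
repeat
    solve the current problem approximately, by continuation
    eliminate the variables whose status is now certain
until the remaining problem is empty or has solution zero.
```

The analysis rests on three properties.

P0. Each variable is numerically significant in at most eight stages (Theorem 2.1).

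P1. All but $O(rL^2)$ stages are *regular*, meaning that the outlying eigenvalues do not obstruct the recovery of their significant variables (Theorem 2.2).

P2. A regular stage with $k$ significant variables costs $\tilde O(m^2+mk\sqrt{\kappa_r})$ expected operations (Theorem 3.1).

The matrix $Q+\gamma I$ is central here too, but $\gamma$ stays fixed in the middle of the spectrum.

Operation counts independent of the linear term go back to Tardos [18]. Granot and Skorin-Kapov [9] obtained one for strictly convex quadratic programs, and Cui, Li, and Miao [8] recently obtained one for separable objectives that is also independent of the quadratic weights. We take from this line of work the idea of deciding at least one variable per approximate solve. For general dense $Q$, the best bounds we know how to derive from the literature multiply the cost of such a solve by $m$. This gives
$$\tilde O(m^3\sqrt\kappa)\qquad\text{and}\qquad\tilde O(mT),\tag{1.2}$$
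with accelerated gradients [16] and interior point methods [10, 14, 19], respectively. Cubic bounds are known under sign or dominance conditions on $Q$; see Pang and Han [17]. Linear programming was shown to be strongly polynomial by OpenAI in 2026, and Li, Tang, and Fang [11] reduced the exponent to 50. Our aim is a small exponent, and (1.1) is not a strongly polynomial bound.

Several other tools are borrowed. The equation of section 2.2 is van Bokhoven's modulus equation [4], and its monotonicity is that of Douglas–Rachford splitting [12]. The inner iteration is Nemirovski's mirror-prox method [15], with the random anchoring of Alacaoglu and Malitsky [2]. Its sampling scheme adapts ideas that Carmon, Jin, Sidford, and Tian [5, 6] developed for matrix games. Continuation in an $\ell_1$ penalty is used as in [1, 20], under a condition of the kind studied in [3]. The determinant argument for P1 follows the one for online leverage scores [7]. We prove the versions that we need.

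Section 2 develops the reductions and proves P0 and P1. Section 3 gives the algorithm and proves P2 and (1.1). Section 4 compares the bounds, and section 5 concludes.

## 2. A complementarity problem and its reductions.

We use one algorithm from the literature as a subroutine.

FACT (Wu and Braatz [19, Theorems 1 and 2]; see also [14]). *Let $A$ be positive semidefinite of order at most $m$, and let $0<\delta<1$. A feasible point of $\min\{\frac12x^TAx+b^Tx:-\mathbf 1\le x\le\mathbf 1\}$ with objective error at most $\delta\|b\|_\infty$ can be computed deterministically in $O(m^3\log(2m/\delta))$ operations.*

Throughout, $T\in[m^2,m^3]$ is any number such that some routine performs this task in $O(T\log^{O(1)}(2m/\delta))$ expected operations. We call it the *interior point routine*.

Scale $H$ so that $\operatorname{tr}Q=1$, and compute
$$\tau=\operatorname{tr}Q^{-1},\qquad B=16\tau .$$
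The spectrum of $Q$ lies in $[1/\tau,1]$, and $\max\{m^2,\kappa\}\le\tau\le m^2\kappa$. Hence $\log B=O(L)$.

On the box we have $|(Qy)_i|\le m$. Truncating each $d_i$ to $[-2m,2m]$ therefore does not change the solution $y^*$. After this truncation, the interior point routine finds a feasible $y$ with $H(y)-H(y^*)\le1/B$ in $\tilde O(T)$ operations. Then $\|y-y^*\|_2^2\le2\tau/B<1$.

Put $c_i=1$ if $y_i\ge0$ and $c_i=-1$ otherwise, and let $C=\operatorname{diag}(c)$. The bound $-c_i$ is inactive at $y^*$ and can be dropped. Fix a power of two $\gamma\in(1/(2\tau),1]$ and set
$$M=CQC/\gamma,\qquad q^0=C(d-Qc)/\gamma .$$
Then $y^*=c-Cz^*$, where $(z^*,w^*)$ is the unique solution of
$$w=q^0+Mz,\qquad z,w\ge0,\qquad z^Tw=0 .\tag{2.1}$$
The spectrum of $M$ lies in $[1/\tau,2\tau]$. The analysis uses the matrix
$$\Sigma=M+2I+M^{-1}\preceq BI .$$

### 2.1. The reduced problems.

Suppose that we know $w_i^*=0$ on a set $F$ of *released* indices and $z_i^*=0$ on a disjoint set of *fixed* indices. Let $U$ contain the remaining indices, and put
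$$S=M_{UU}-M_{UF}M_{FF}^{-1}M_{FU},\qquad q=q^0_U-M_{UF}M_{FF}^{-1}q_F^0 .$$
Then $(z_U^*,w_U^*)$ solves (2.1) with data $(S,q)$. If $U=\emptyset$ or $q=0$, we are finished, because
$$z_F^*=-M_{FF}^{-1}q_F^0,\qquad z_i^*=0\quad(i\notin F).\tag{2.2}$$

With $W=U\cup F$, the matrix $S^{-1}$ is the $UU$ block of $(M_{WW})^{-1}$, and $(M_{WW})^{-1}\preceq(M^{-1})_{WW}$. Thus
$$S\preceq M_{UU},\qquad S^{-1}\preceq(M^{-1})_{UU},\qquad S+2I+S^{-1}\preceq\Sigma_{UU}.\tag{2.3}$$
In particular, the spectrum of $S$ also lies in $[1/\tau,2\tau]$.

We store $S$, $q$, and $P=(I+S)^{-1}$. Fixing an index deletes a row and a column of $S$. Releasing it makes a rank-one change as well. In both cases the stored data can be updated in $O(m^2)$ operations.

### 2.2. An absolute value equation.

For $v\in\mathbb R^U$, let $v^+$ and $|v|$ denote the componentwise positive part and absolute value. Define
$$\zeta(v)=P(|v|-q),\qquad G(v)=v^+-\zeta(v).$$
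Let $v^*=z_U^*-w_U^*$. Since $|v^*|-q=(I+S)z_U^*$, we have $G(v^*)=0$. For $e\in\mathbb R^U$ write
$$\|e\|_U^2=e^T(\Sigma_{UU})^{-1}e .$$

LEMMA 2.1. *The map $G$ is $1$-Lipschitz in the Euclidean norm. For every $v$, with $e=v-v^*$,*
$$G(v)^Te\ge\|e\|_U^2\qquad\text{and}\qquad\|e\|_2\le B\|G(v)\|_2 .\tag{2.4}$$

*Proof.* Put $\omega=|v|-\zeta=q+S\zeta$. Then $v=2G+\zeta-\omega$. Let $\Delta$ denote the difference of the values at two points. We have
$$\|\Delta v\|_2^2\ge\|\Delta|v|\|_2^2=\|\Delta\zeta+\Delta\omega\|_2^2=\|\Delta v-2\Delta G\|_2^2+4\Delta\zeta^TS\Delta\zeta ,$$
so
$$\Delta G^T\Delta v\ge\|\Delta G\|_2^2+\Delta\zeta^TS\Delta\zeta .\tag{2.5}$$
This proves the Lipschitz property.

Now take the two points to be $v$ and $v^*$, so that $e=2G(v)+(I-S)\Delta\zeta$. For any $s$, the Cauchy–Schwarz inequality, (2.5), and (2.3) give
$$\begin{aligned}(s^Te)^2&\le\big(4s^Ts+s^T(I-S)S^{-1}(I-S)s\big)\big(\|G(v)\|_2^2+\Delta\zeta^TS\Delta\zeta\big)\\&\le(s^T\Sigma_{UU}s)\;G(v)^Te .\end{aligned}$$
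The choice $s=(\Sigma_{UU})^{-1}e$ yields the first inequality in (2.4). The second follows from $\|e\|_U^2\ge\|e\|_2^2/B$. ∎

### 2.3. The stages.

The computable number $\rho=\|q\|_1$ measures the size of $v^*$:
$$\rho\le\tfrac12B^2\|v^*\|_\infty,\qquad\|v^*\|_1\le B^2\rho .\tag{2.6}$$
The first inequality holds because $q=w_U^*-Sz_U^*$ gives $\rho\le m(1+2\tau)\|v^*\|_\infty$. The second follows from (2.4) at $v=0$, where $G(0)=Pq$.

A *stage* starts with $\rho>0$ and finds a vector $v$ such that
$$\|v-v^*\|_\infty\le\varepsilon:=\rho B^{-3}.\tag{2.7}$$
It releases every $i$ with $v_i>\varepsilon$ and fixes every $i$ with $v_i<-\varepsilon$. These decisions are correct, since $v_i^*>0$ in the first case and $v_i^*<0$ in the second.

Let $U_t$ and $\rho_t$ be the values at the start of stage $t$. The number $v_i^*=z_i^*-w_i^*$ does not depend on the stage. The *significant* indices of stage $t$ form the set
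$$K_t=\{i\in U_t:|v_i^*|>\rho_tB^{-9}\},$$
which is nonempty by (2.6). This set is used only in the analysis.

THEOREM 2.1. *However the vectors in (2.7) are chosen, there are at most $m$ stages. Moreover, $K_t\cap K_s=\emptyset$ for $s\ge t+8$, and hence $\sum_t|K_t|\le8m$.*

*Proof.* An index that survives a stage has $|v_i^*|\le2\varepsilon$. By (2.6), $\|v^*\|_\infty\ge2\rho B^{-2}>2\varepsilon$, so every stage removes an index. Applying (2.6) to the survivors gives $\rho_{t+1}\le\rho_t/B$.

If $i\in K_t$ survives stage $s\ge t$, then
$$\rho_tB^{-9}<2\rho_sB^{-3}\le\rho_tB^{-(s-t)-2}.$$
Thus $s\le t+6$, and $i\notin U_{t+8}$. ∎

### 2.4. The effect of the outlying eigenvalues.

Fix $r<m/2$. We say that $\gamma$ is *adapted to $r$* if
$$\gamma\le\sqrt{\lambda_{r+1}\lambda_{m-r}}<2\gamma .$$
One of the permitted values of $\gamma$ has this property. For that value, all but $2r$ eigenvalues of $M$ lie in $[\kappa_r^{-1/2},2\kappa_r^{1/2}]$. Hence at most $2r$ eigenvalues of $\Sigma$ exceed
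$$\sigma:=5\sqrt{\kappa_r}.$$

DEFINITION 2.1. *A stage with index sets $U$ and $K$ is regular if*
$$\|e_K\|_1\le\tfrac14\|e\|_1+10\sqrt{|K|\sigma}\,\|e\|_U\qquad\text{for all }e\in\mathbb R^U .\tag{2.8}$$

An outlying eigenvalue may persist through almost all of the eliminations. Nevertheless, it can spoil (2.8) only a few times.

THEOREM 2.2. *If $\gamma$ is adapted to $r$, then every sequence of stages contains $O(rL^2)$ irregular stages.*

*Proof.* Classify the irregular stages by $t\bmod8$ and by the power of two $k$ with $k\le|K_t|<2k$. There are $O(L)$ classes. Consider one class, and renumber its stages $1,\dots,h$ in order. Their sets $K_t$ are disjoint by Theorem 2.1.

For each $t$, choose $e^t\in\mathbb R^{U_t}$ violating (2.8), scaled so that $\|e^t_{K_t}\|_1=1$. Then
$$\|e^t\|_1<4,\qquad\|e^t\|_{U_t}^2<1/(100k\sigma).$$
Extend $e^t$ by zeros. Let $s^t\in\mathbb R^m$ have entries $\pm1$ on $K_t$ and zeros elsewhere, with $(s^t)^Te^t=1$. Put
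$$V=[s^1,\dots,s^h],\qquad\Omega=I+\frac{V^T\Sigma V}{100k\sigma}.$$
We estimate $\det\Omega$ in two ways.

Let $\Omega_t$ be the principal submatrix with indices $t,\dots,h$, and put $\det\Omega_{h+1}=1$. The Schur complement formula gives
$$\det\Omega_t/\det\Omega_{t+1}=\min\{x^T\Omega_tx:\ x=(x_t,\dots,x_h),\ x_t=1\}.$$
For such an $x$, the vector $y=\sum_{l\ge t}x_ls^l$ is supported in $U_t$. Therefore
$$\begin{aligned}1&=y^Te^t-\sum_{l>t}x_l(s^l)^Te^t\\&\le\Big(\frac{y^T\Sigma y}{100k\sigma}\Big)^{1/2}+4\Big(\sum_{l>t}x_l^2\Big)^{1/2}\le\sqrt{17}\,\big(x^T\Omega_tx-1\big)^{1/2}.\end{aligned}$$
Each ratio of determinants is thus at least $18/17$, and $\ln\det\Omega\ge h/18$.

On the other hand, $V^TV\preceq2kI$. So the $j$th largest eigenvalue of $V^T\Sigma V$ is at most $2k$ times that of $\Sigma$. It follows that at most $2r$ eigenvalues of $\Omega$ exceed $1+1/50$, and none exceeds $B$. Consequently
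$$h/18\le2r\ln B+h/50,$$
which gives $h\le57r\ln B$. ∎

## 3. The algorithm.

It remains to achieve (2.7) cheaply in a regular stage. We do so with the perturbed map
$$G(v)+\beta R\operatorname{sign}(v),$$
where $R$ is intended to bound the current $\ell_1$ error and $\beta$ is small. Section 3.1 treats one value of $R$, and section 3.2 describes the continuation in $R$. We write $n=|U|$.

### 3.1. Solving the perturbed equation.

#### 3.1.1. Estimating products with $P$.

An exact evaluation of $G$ costs $O(m^2)$ operations. Since $0\prec P\prec I$, every column of $P$ has Euclidean norm at most one, and this permits a much cheaper estimate.

LEMMA 3.1. *Let $x\in\mathbb R^n$, and let $\pi>0$ be a probability vector. In $O(m\log2m)$ operations one can generate a random vector $Y$ with*
$$\mathbb EY=Px,\qquad\|Y\|_\infty\le\|x\|_1,\qquad\sum_i\pi_i\operatorname{Var}Y_i\le\|x\|_1^2/m .$$

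*Proof.* If $x=0$, take $Y=0$. Otherwise draw $j_1,\dots,j_m$ independently, choosing $j$ with probability $|x_j|/\|x\|_1$. Put $n_i=\lceil m\pi_i\rceil$ and
$$Y_i=\frac{\|x\|_1}{n_i}\sum_{l=1}^{n_i}P_{ij_l}\operatorname{sign}(x_{j_l}).$$
The operation count follows from $\sum_in_i\le2m$, and the first two properties are immediate. Finally,
$$\sum_i\pi_i\operatorname{Var}Y_i\le\sum_i\frac{\pi_i}{n_i}\|x\|_1\sum_jP_{ij}^2|x_j|\le\frac{\|x\|_1}m\sum_j|x_j|\sum_iP_{ij}^2\le\frac{\|x\|_1^2}m .\qquad∎$$

#### 3.1.2. The inner iteration.

The input consists of a center $v^0$, a radius $R>0$, a number $\beta\in(0,1]$, and an integer $N\ge1$. Let $Z=[I,-I]$. For $\theta\in\mathbb R^{2n}$ define
$$p_j(\theta)=\frac{\exp\theta_j}{\sum_l\exp\theta_l},\qquad v(\theta)=v^0+RZp(\theta),\qquad\pi_i(\theta)=p_i(\theta)+p_{n+i}(\theta).$$

We keep an *anchor* $\hat\theta$, together with $\hat v=v(\hat\theta)$ and the exact vector $\zeta(\hat v)$. An *estimate at $\theta$* is
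$$g=v^+-\zeta(\hat v)-Y+\beta R\operatorname{sign}(v),\qquad v=v(\theta),$$
where $Y$ is freshly generated by Lemma 3.1 with $x=|v|-|\hat v|$ and $\pi=\pi(\theta)$. Its mean is $G(v)+\beta R\operatorname{sign}(v)$. With $\eta=1/28$, the iteration is as follows.

1. Set $\theta=\hat\theta=0$ and compute $\zeta(\hat v)$.
2. Repeat $N$ times:
   - Set $\bar\theta=(1-\frac1m)\theta+\frac1m\hat\theta$.
   - Form an estimate $\bar g$ at $\bar\theta$ and set $\theta'=\bar\theta-(\eta/R)Z^T\bar g$.
   - Form an estimate $g'$ at $\theta'$ and set $\theta''=\bar\theta-(\eta/R)Z^Tg'$.
   - Set $\theta\leftarrow\theta''$. With probability $1/m$, also set $\hat\theta\leftarrow\theta''$ and recompute $\zeta(\hat v)$.
3. Return the average of the $N$ points $v(\theta')$.

For every input, the expected cost is $O(m^2+Nm\log2m)$.

LEMMA 3.2. *Suppose that $\|v^0-v^*\|_1\le R$, and let $v^1,\dots,v^N$ be the points $v(\theta')$. Then*
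$$\frac1N\sum_{l=1}^N\mathbb E\big[(G(v^l)+\beta R\operatorname{sign}(v^l))^T(v^l-v^*)\big]\le R^2\Big(\frac{56\ln2m}N+\beta^2\Big).\tag{3.1}$$

*Proof.* Dividing $q$ and $v^0$ by $R$, we may assume $R=1$. Choose a probability vector $u$ with $v^*=v^0+Zu$, and put
$$\Phi(\theta)=\ln\sum_j\exp\theta_j-u^T\theta\ge0 .$$
Its gradient is $p(\theta)-u$. Its Bregman distance
$$\mathcal D(\theta+x,\theta)=\Phi(\theta+x)-\Phi(\theta)-(p(\theta)-u)^Tx$$
is the relative entropy of $p(\theta)$ with respect to $p(\theta+x)$. It satisfies
$$\tfrac12\|p(\theta+x)-p(\theta)\|_1^2\le\mathcal D(\theta+x,\theta)\le\sum_jp_j(\theta)x_j^2 .\tag{3.2}$$
The left inequality is Pinsker's and holds for all $x$. The right one holds when $\|x\|_\infty\le1$, because then $\exp x_j\le1+x_j+x_j^2$.

Consider one pass through step 2, conditional on the past. Bars, primes, and hats on $p$, $v$, and $\pi$ refer to $\bar\theta$, $\theta'$, and $\hat\theta$. Put
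$$a=\|p'-\bar p\|_1,\qquad b=\|\bar p-\hat p\|_1 .$$
Expanding $\Phi$ about $\bar\theta$ and using (3.2), we obtain
$$\Phi(\bar\theta)\le\big(1-\tfrac1m\big)\Phi(\theta)+\tfrac1m\Phi(\hat\theta)-\frac{b^2}{2m}.\tag{3.3}$$

Write each estimate as $G(v)+\beta\operatorname{sign}(v)+\xi$. The points $v$, $\hat v$, and $v^*$ all lie within $\ell_1$ distance one of $v^0$. Lemmas 2.1 and 3.1 therefore give $\|G(v)\|_\infty\le2$ and $\|\xi\|_\infty\le4$. Each estimate thus has maximum norm at most $7$. It follows that $\|\theta''-\theta'\|_\infty\le\frac12$ and $\pi'\le\exp(14\eta)\bar\pi\le2\bar\pi$.

Expanding $\Phi$ about $\theta'$ now gives
$$\begin{aligned}\Phi(\theta'')-\Phi(\bar\theta)&=-\eta(g')^T(v'-v^*)+\mathcal D(\theta'',\theta')-\mathcal D(\bar\theta,\theta')\\&\le-\eta(g')^T(v'-v^*)+\eta^2\sum_i\pi_i'(g_i'-\bar g_i)^2-\tfrac12a^2 .\end{aligned}\tag{3.4}$$

By Lemma 2.1, $\|G(v')-G(\bar v)\|_\infty\le a$. By Lemma 3.1,
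$$\mathbb E\sum_i\pi_i'(\xi_i')^2\le\frac{\mathbb E(a+b)^2}m,\qquad\mathbb E\sum_i\pi_i'\bar\xi_i^2\le2\,\mathbb E\sum_i\bar\pi_i\bar\xi_i^2\le\frac{2b^2}m .$$
Split $g'-\bar g$ into the difference of the values of $G$, the difference of the sign terms, and the two errors. This yields
$$\mathbb E\sum_i\pi_i'(g_i'-\bar g_i)^2\le12\,\mathbb Ea^2+16\beta^2+\frac{16b^2}m .\tag{3.5}$$

Let $\Lambda=(1-\frac1m)\Phi(\theta)+\Phi(\hat\theta)$. By the rule for moving the anchor, the expected value of $\Lambda$ after the pass is $\mathbb E\Phi(\theta'')+(1-\frac1m)\Phi(\hat\theta)$. We combine this with (3.3)–(3.5). Since $16\eta^2\le\frac12$, the terms in $a^2$ and $b^2$ have nonpositive total coefficients. Since $g'$ is unbiased given $\theta'$, we get
$$\mathbb E\Lambda_{\rm new}\le\Lambda-\eta\,\mathbb E\big[(G(v')+\beta\operatorname{sign}(v'))^T(v'-v^*)\big]+16\eta^2\beta^2 .$$
Initially $\Lambda\le2\ln2m$, and always $\Lambda\ge0$. Summing over the $N$ passes proves (3.1). ∎

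### 3.2. Checking accuracy and reducing $R$.

Let $J=\lceil7\log_2B\rceil$. A *trial* with integer parameter $\nu\ge1$ is the following continuation.

```
β ← 1/(64 J ν);   N ← 2^16 J³ ν;   v ← 0;   R ← B² ρ
repeat J times
    v ← output of the inner iteration with center v and radius R
    R ← R/2
accept v if ‖G(v)‖₁ ≤ ρ/B⁴.
```

THEOREM 3.1. *A trial costs $\tilde O(m^2+m\nu)$ expected operations, and an accepted vector always satisfies (2.7). If the stage is regular and $\nu\ge100|K|\sigma$, the trial accepts with probability at least $1/2$.*

*Proof.* The cost follows from section 3.1.2. The claim about accepted vectors follows from (2.4).

For the last claim, consider a call of the inner iteration with $\|v^0-v^*\|_1\le R$. Every radius used exceeds $\rho B^{-5}$. As $B\ge16m$ and $B^3\ge4J$,
$$\mu:=\|v^*_{U\setminus K}\|_1\le m\rho B^{-9}\le\frac R{64J}.$$
For any $v$, with $e=v-v^*$, the triangle inequality and (2.8) give
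$$\begin{aligned}\operatorname{sign}(v)^Te\ge\|v\|_1-\|v^*\|_1&\ge\|e\|_1-2\|e_K\|_1-2\mu\\&\ge\tfrac12\|e\|_1-2\sqrt\nu\,\|e\|_U-2\mu .\end{aligned}$$
Multiply by $\beta R$, add the first inequality of (2.4), and minimize over the value of $\|e\|_U$. The result is
$$(G(v)+\beta R\operatorname{sign}(v))^Te\ge\tfrac12\beta R\|e\|_1-\beta^2R^2\nu-2\beta R\mu .$$

By Lemma 3.2 and convexity of the norm, the output $\tilde v$ of the call satisfies
$$\mathbb E\|\tilde v-v^*\|_1\le R\Big(\frac{112\ln2m}{\beta N}+4\beta\nu\Big)+4\mu\le\frac R{8J}+\frac R{16J}+\frac R{16J}=\frac R{4J},$$
where we used $\ln2m\le J$. By Markov's inequality, $\|\tilde v-v^*\|_1\le R/2$ except with probability at most $1/(2J)$.

The first call satisfies $\|v^0-v^*\|_1\le R$ by (2.6). Hence, with probability at least $1/2$, all $J$ calls halve the error bound, and the final $v$ satisfies $\|v-v^*\|_1\le\rho B^{-5}$. Lemma 2.1 then gives $\|G(v)\|_1\le\sqrt m\,\rho B^{-5}\le\rho B^{-4}$, so $v$ is accepted. ∎

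The interior point routine can perform any stage, regular or not. By (2.6), $z_U^*$ minimizes $q^Tz+\frac12z^TSz$ over $[0,B^2\rho]^U$. A feasible $z$ with objective error at most $\rho^2B^{-9}$ has $\|z-z_U^*\|_2\le\rho B^{-4}$, so $v=z-(q+Sz)$ satisfies (2.7). After this box is mapped to the unit box, the linear term has size at most $\rho^2B^{O(1)}$. The cost is therefore $\tilde O(T)$.

The algorithm need not know $r$, $K$, or whether a stage is regular. To *interleave* several computations means to let them take turns, one operation at a time, until one of them finishes. The complete algorithm is as follows.

```
compute B and the vector c of section 2
interleave, over all powers of two γ in (1/(2τ), 1]:
    U ← {1,…,m};  F ← ∅;  form S, q, P
    while U ≠ ∅ and q ≠ 0
        obtain v satisfying (2.7) by interleaving
            the interior point routine, and
            for each ν = 1, 2, 4, … ≤ B³,
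                independent trials, repeated until one accepts
        release and fix indices;  update S, q, P
    compute z* from (2.2) and return y* = c − Cz*.
```

THEOREM 3.2. *For every positive definite $Q$ and every $d$, the algorithm returns the exact solution of* [BCQP]. *Its expected number of operations is*
$$\tilde O\Big(m^3+\min_{0\le r<m/2}\big\{m^2\sqrt{\kappa_r}+rT\big\}\Big).$$
*With the deterministic interior point routine of* [19], *it stops within $\tilde O(m^4)$ operations for every outcome of the random choices.*

*Proof.* Every vector used for elimination satisfies (2.7), so the output is exact. There are $O(L)$ values of $\gamma$ and $O(L)$ interleaved computations per stage. The last assertion follows because each value of $\gamma$ needs at most $m$ stages, and the interior point routine completes a stage in $\tilde O(m^3)$ operations.

Fix $r$. It suffices to bound the work for the value of $\gamma$ adapted to $r$. Initialization, the updates of section 2.1, and (2.2) cost $\tilde O(m^3)$ altogether.

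Condition on the history before stage $t$. This determines $U_t$, $K_t$, and whether the stage is regular. An irregular stage has expected cost $\tilde O(T)$.

For a regular stage, note that
$$100|K_t|\sigma\le500m\sqrt\kappa\le500\tau\le B^3/2 .$$
One of the values of $\nu$ therefore lies between $100|K_t|\sigma$ and twice this number. Its trials are independent, and each accepts with probability at least $1/2$. By Theorem 3.1, the conditional expected cost of the stage is $\tilde O(m^2+m|K_t|\sqrt{\kappa_r})$.

Theorems 2.1 and 2.2 hold for every realization. They bound the sum of these conditional expectations by
$$\tilde O\big(m\cdot m^2+8m\cdot m\sqrt{\kappa_r}+rL^2T\big).$$
Taking expectations and minimizing over $r$ completes the proof. ∎

The dual solution of [13] is recovered from $y^*$ by their identity (2.1). Thus Theorem 3.2 delivers the same primal-dual pair as their finite termination theorem.

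## 4. Comparison with competing bounds.

We first record what Theorem 3.2 gives with ordinary linear algebra.

COROLLARY 4.1. *For positive definite $Q$ and arbitrary $d$, the expected cost of solving* [BCQP] *exactly is*

1. $\tilde O(m^3+m^2\sqrt\kappa)$ *in all cases;*
2. $\tilde O(m^3)$ *if $\kappa_r=O(m^2)$ for some $r=O(L)$;*
3. $\tilde O(m^{4-4/(p+2)})$ *if, for a fixed $p\ge2$, the eigenvalues of $Q$ or of $Q^{-1}$ are proportional to $1^p,2^p,\dots,m^p$ up to constant factors.*

*Proof.* Take $T=m^3$. Parts 1 and 2 are immediate. In part 3 we have $\kappa_r=O((m/(r+1))^p)$, and we choose $r+1$ of order $m^{(p-2)/(p+2)}$. ∎

In part 2 the full condition number enters only through $L$. Part 1 improves the first bound in (1.2) by the factor $\min\{\sqrt\kappa,m\}$, up to logarithms. At $\kappa=m^2$ and $T=m^3$, both bounds in (1.2) are $\tilde O(m^4)$, whereas ours is $\tilde O(m^3)$.

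The improvement persists with faster interior point routines. Suppose that $T=m^a$ with $2<a\le3$. Then (1.1) is smaller than $mT$ by a power of $m$ whenever, for a fixed $\epsilon>0$,
$$\kappa_r\le m^{2a-2-\epsilon}\qquad\text{for some }r\le m^{1-\epsilon}.$$
Every spectrum in part 3 meets this condition. For $a=2.38$, the exponent associated with fast matrix multiplication [10], the choice $r=0$ covers $\kappa\le m^{2.76-\epsilon}$. The bound in part 1 itself uses no fast matrix multiplication.

There is no gain over (1.2) when $\kappa$ is bounded, since the first bound there is already cubic. Nor is there a gain when fixed fractions of the eigenvalues lie at two very distant ends of the spectrum. In that case, taking $r=\lceil m/2\rceil-1$ leaves $\kappa_r$ possibly large, but the interleaved interior point routine still ensures $\tilde O(mT)$ expected operations.

## 5. Summary and concluding remarks.

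We have strengthened finite termination for [BCQP] to the expected operation count (1.1). The count is independent of the linear term and of near-degeneracy. It depends on the square root of a trimmed condition number, and the discarded eigenvalues enter only through their number and through logarithms.

Problems with lower bounds only, including nonnegative least squares with a matrix of full column rank, already have the form (2.1), so the theorem applies to them directly. That form is also preserved by a positive diagonal scaling $D$. If such a scaling is supplied, $\kappa_r$ may be taken from $DQD$, with $L$ enlarged to include the logarithm of its condition number.

The analysis assumes exact operations, and its constants are large. We make no claim about rounding errors or practical speed. We do not know whether (1.1) can be attained deterministically, or whether $\tilde O(m^3)$ operations suffice for every spectrum.
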